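\documentclass[3p,12pt,times,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}

\def\CC{{\mathbb C}}
\def\QQ{{\mathbb Q}}
\def\ZZ{{\mathbb Z}}
\def\FF{{\mathbb F}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Sp}{Sp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exm}[thm]{Example}
\newproof{pf}{Proof}

\journal{}

\begin{document}
\begin{frontmatter}
\title{A sharp threshold for the exact construction of symmetric
determinantal representations of generic bivariate polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a generic bivariate polynomial $p$ of degree $n$, Plestenjak constructs
$n\times n$ matrices with $\det(A+xB+yC)=p(x,y)$ from the roots of one
univariate polynomial of degree $n$. These matrices are not symmetric,
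although symmetric ones exist by Dixon's theorem. We determine the cost of
symmetry for exact constructions that use finitely many arithmetic
operations, radicals, and roots of univariate polynomials of degree at most
$d$. For a generic polynomial of degree $n\ge4$, the smallest attainable order
of symmetric matrices is $2n-1$ if $n\le d<\delta_n$ and $n$ if
$d\ge\delta_n$, where $\delta_n\sim2^{n^2-3n+1}$ is given explicitly. Thus
saving a single row requires an equation of the same exponential degree as
reaching Dixon's order. The same holds for $x^n-y^n+x+ny-t$ for all but
finitely many integers $t$. For these polynomials and $d<\delta_n$, no definite
real symmetric representation of any order can be constructed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $p\in\CC[x,y]$ have degree $n$. A \emph{determinantal representation} of
$p$ of order $m$ is a pencil $M=A+xB+yC$ of $m\times m$ matrices such that
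\begin{equation}\label{eq:rep}
\det M(x,y)=p(x,y).
\end{equation}
It is \emph{symmetric} if $A$, $B$, and $C$ are symmetric. It is
\emph{definite} if, in addition, the matrices are real and $M(x_0,y_0)$ is
positive definite at some real point.

The order is always at least $n$, and Dixon \cite{Dixon} showed that symmetric
representations of order $n$ exist. Plestenjak \cite{Plestenjak} reaches order
$n$ for square-free polynomials by a short procedure: he finds the roots of a
univariate polynomial of degree $n$ and then solves triangular linear systems.
The one feature of Dixon's theorem that the procedure loses is symmetry. It is
natural to ask whether the same tools can recover symmetry, perhaps at the
price of a few additional rows.

We show that, for a generic polynomial of degree $n\ge4$, the price is exactly
$n-1$ rows, and that far stronger tools do not lower it. We allow any finite
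number of arithmetic operations, radicals, and calls to an exact root finder
for univariate polynomials of degree at most $d$. The calls may be nested. Let
$s_d(p)$ be the smallest order of a symmetric representation that can be
obtained in this way from the coefficients of $p$. Put $g:=(n-1)(n-2)/2$ and
\begin{equation}\label{eq:delta}
\delta_n:=\begin{cases}
2^{g-1}(2^g-1)-1,& n\equiv\pm3\pmod 8,\\
2^{g-1}(2^g-1),&\text{otherwise}.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that if $n\ge4$ and the
coefficients of $p$ are algebraically independent over $\QQ$, then
\begin{equation}\label{eq:main}
s_d(p)=\begin{cases}
2n-1,& n\le d<\delta_n,\\
n,& d\ge\delta_n.
\end{cases}
\end{equation}
For instance, a symmetric representation of order $11$ of a generic sextic
needs only the roots of one polynomial of degree $6$. Order $10$ cannot be
reached without a polynomial of degree at least $523\,776$, and this degree is
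already enough for order $6$.

Formula \eqref{eq:main} also holds for all rational polynomials of degree
$n\ge4$ outside a thin set, and for
\begin{equation}\label{eq:family}
p(x,y)=x^n-y^n+x+ny-t
\end{equation}
for all but finitely many integers $t$. In each of these cases, definite
representations are out of reach for $d<\delta_n$, however large the matrices
are. The lower bounds concern exact constructions, and they do not restrict
iterative approximation.

The upper bound $2n-1$ comes from doubling Plestenjak's pencil. For the lower
bound we use the double cover of the affine curve $p=0$ that is attached to a
symmetric representation. A residue computation shows that this cover is
nontrivial whenever the order is less than $2n-1$. A monodromy argument then
shows that no nontrivial cover can be constructed when $d<\delta_n$.

Section~\ref{sec:over} reviews earlier work, and Section~\ref{sec:prelim}
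introduces the fields and groups that we use. The upper bounds are proved in
Section~\ref{sec:upper}. Section~\ref{sec:cover} contains the residue
computation, and Section~\ref{sec:lower} completes the proof of the lower
bound. Examples and conclusions follow in Sections~\ref{sec:ex}
and~\ref{sec:conc}.

\section{Overview of existing symmetric representations}\label{sec:over}

For a smooth curve, the classes of symmetric representations of order $n$
correspond to the theta characteristics without sections
\cite{Dixon,BeauvilleDet}. Plaumann, Sturmfels, and Vinzant \cite{PSV} compare
several methods for computing them and point out that a symbolic computation
may involve large field extensions. Their motivation is the theorem of Helton
and Vinnikov \cite{HV}, which provides definite representations of order $n$
for real zero polynomials.

The monodromy of theta characteristics was determined by Harris \cite{Harris}
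for quartics, and for plane curves of every degree by Beauville
\cite{BeauvilleMon}, who built on work of Janssen and Chmutov. That order
exactly $n$ is generically out of reach of equations of small degree follows
from these results, and we do not regard this case as new. Ishitsuka and Ito
\cite{II} use the Galois action on theta characteristics to study symmetric
representations of order $n$ over global fields.

These results do not cover orders $m>n$. The homogenized determinant is then
divisible by $z^{m-n}$, so it defines a reducible curve, which is nonreduced
for $m\ge n+2$. Moreover, the obstruction does disappear for large $m$. Quarez
\cite{Quarez} gives symmetric representations of order
$\frac14n^2+{\cal O}(n)$ that need no root finding. Other general
constructions are given by Helton, McCullough, and Vinnikov \cite{HMV} and by
Grenet, Kaltofen, Koiran, and Portier \cite{GKKP}, and the doubling in
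Section~\ref{sec:upper} is a standard device of this kind. Without symmetry,
order $2n-1$ is attained with no computation at all \cite{Uniform}. We are not
aware of an earlier lower bound that excludes any order $m>n$ for symmetric
representations built with root finding.

Two ingredients of Section~\ref{sec:cover} are known. The double cover comes
from the theory of contact curves and quadric bundles
\cite{Dixon,BeauvillePrym}. The function \eqref{eq:phi} is a form of the Cauchy
kernel that Ball and Vinnikov \cite{BV} associate with representations of
order $n$. Here we apply both to representations of arbitrary order.

\section{Preliminary notions}\label{sec:prelim}

Let $k$ be a subfield of $\CC$ that contains the coefficients of $p$, and let
$\bar k$ be its algebraic closure in $\CC$. A \emph{$d$-tower} is a finite chain
$k=K_0\subset K_1\subset\cdots\subset K_r\subset\bar k$ in which each $K_{i+1}$
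either has degree at most $d$ over $K_i$ or is the splitting field over $K_i$
of a binomial $\xi^e-a$. The union $k_d$ of all $d$-towers is a field. It is
Galois over $k$, because a conjugate of a $d$-tower is a $d$-tower. We define
$s_d(p)$ as the smallest order of a symmetric representation of $p$ with
matrices over $k_d$.

\begin{lem}\label{lem:tower}
Let $E/k$ be a finite Galois extension, and let $\Sigma\subset\Gal(E/k)$ be a
nonabelian simple subgroup that has no proper subgroup of index at most $d$.
Then the image of $\Gal(\bar k/k_d)$ in $\Gal(E/k)$ contains $\Sigma$.
\end{lem}

\begin{pf}
Take a $d$-tower and let $\Gamma_i$ be the image of $\Gal(\bar k/K_i)$ in
$\Gal(E/k)$. Then $\Gamma_{i+1}$ has index at most $d$ in $\Gamma_i$, or it is
normal with a solvable quotient. If $\Sigma\subset\Gamma_i$, the same
alternative holds for $\Sigma\cap\Gamma_{i+1}$ in $\Sigma$, and both cases force
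$\Sigma\subset\Gamma_{i+1}$. Hence $\Sigma$ fixes $E\cap K_r$ for every
$d$-tower, and $\Sigma\subset\Gal(E/E\cap k_d)$. This group is the image in
question. \qed
\end{pf}

The \emph{leading form} of $p$ is its homogeneous part of degree $n$. We call
$p$ \emph{admissible} if its leading form is square-free and the affine curve
$X^\circ=\{p=0\}$ has no point with $p_x=p_y=0$. The projective closure $X$ is
then a smooth irreducible curve of genus $g$ that meets the line at infinity
transversally in $n$ points. The differential
\begin{equation}\label{eq:omega}
\omega:=\frac{dx}{p_y}=-\frac{dy}{p_x}
\end{equation}
is regular on $X^\circ$ and has order $n-3$ at each point at infinity.

For an admissible $p$ we define
\[
V:=\{h\in\bar k(X)^*:\ h\text{ has even order at every point of }X^\circ\}
\,/\,\bar k(X)^{*2},
\]
and we let $V_0\subset V$ consist of the classes that also have even order at
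infinity. We write these groups additively. The class of $h$ corresponds to
the unramified double cover of $X^\circ$ given by $\sqrt h$, and this yields the
standard identifications
\[
V=H^1(X^\circ(\CC),\FF_2),\qquad V_0=H^1(X(\CC),\FF_2)\cong\FF_2^{2g}.
\]
The group $\Gal(\bar k/k)$ acts on $V$ through the coefficients of $h$, and it
preserves $V_0$.

\section{Symmetric representations of orders $2n-1$ and $n$}\label{sec:upper}

We need the following property of Plestenjak's pencil
\cite[Sections 3 and 4]{Plestenjak}. For completeness we include a condensed
version of his argument.

\begin{lem}[Plestenjak]\label{lem:tri}
Let $p\in F[x,y]$ have the leading form $\ell_1\cdots\ell_n$, where the $\ell_i$
are pairwise nonproportional linear forms over a field $F\subset\CC$. Then $p$
has a representation of order $n$ over $F$ of the form
\begin{equation}\label{eq:tri}
\begin{bmatrix}h&b^T\\ c&L\end{bmatrix},
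\end{equation}
where $L$ is a unit lower triangular pencil of order $n-1$.
\end{lem}

\begin{pf}
Let $H$ be the lower Hessenberg matrix with $H_{i,i+1}=-1$,
$H_{ii}=\ell_i+a_{ii}$, and $H_{ij}=a_{ij}$ for $i>j$, where the $a_{ij}$ are
constants. Then $\det H$ is the sum, over all partitions of $\{1,\ldots,n\}$
into intervals $[j,i]$, of the products of the corresponding entries $H_{ij}$.
Its leading form is $\ell_1\cdots\ell_n$. For $r=1,\ldots,n$, its homogeneous
part of degree $n-r$ is
\[
\sum_{j=1}^{n-r+1}a_{j+r-1,j}\,w_{rj}+u_r,\qquad
w_{rj}:=\ell_1\cdots\ell_{j-1}\,\ell_{j+r}\cdots\ell_n,
\]
where $u_r$ involves only the $a_{ij}$ with $i-j<r-1$. At the zero of $\ell_i$,
the form $w_{rj}$ vanishes for $j>i$ but not for $j=i$. Hence the $n-r+1$ forms
$w_{rj}$ are a basis of the binary forms of degree $n-r$, and we can choose the
$a_{ij}\in F$, one diagonal at a time, so that $\det H=p$. Moving the last row
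to the top and negating the other rows preserves the determinant and gives
\eqref{eq:tri}. \qed
\end{pf}

\begin{thm}\label{thm:upper}
Let $p\in k[x,y]$ be admissible of degree $n\ge4$. Then $s_d(p)\le2n-1$ for
$d\ge n$, and $s_d(p)=n$ for $d\ge\delta_n$.
\end{thm}

\begin{pf}
If $d\ge n$, the leading form splits over $F:=k_d$. From \eqref{eq:tri} we form
the symmetric pencil
\begin{equation}\label{eq:double}
S:=\begin{bmatrix}h&\frac12b^T&c^T\\[0.2em] \frac12b&0&L^T\\[0.2em] c&L&0\end{bmatrix}
\end{equation}
of order $2n-1$. Its trailing block of order $2n-2$ has determinant
$(-1)^{n-1}$, and the Schur complement of this block is $h-b^TL^{-1}c=p$. As the
order is odd, $(-1)^{n-1}S$ represents $p$.

Now let $d\ge\delta_n$. A theta characteristic is a line bundle class on
$X_{\bar k}$ whose square is the canonical class, and it is odd if its space of
sections has odd dimension. The theta characteristics form an affine space
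over $V_0$. They can be identified with the quadratic refinements of the
intersection form on $V_0$, in such a way that the $2^{g-1}(2^g-1)$ odd ones are
those with Arf invariant $1$ \cite{Mumford}.

If $n$ is odd, then ${\cal O}_X((n-3)/2)$ is a theta characteristic defined over
$k$. Its space of sections has dimension $(n^2-1)/8$, so it is odd exactly when
$n\equiv\pm3\pmod8$. Therefore, for every $n$, each Galois orbit of odd theta
characteristics has at most $\delta_n$ elements, and $\Gal(\bar k/F)$ fixes all
odd theta characteristics. Their differences span a nonzero subspace of $V_0$
that is invariant under $\Sp_{2g}(2)$, so they span $V_0$. Hence
$\Gal(\bar k/F)$ fixes every theta characteristic.

Some theta characteristic $\theta$ has no nonzero section
\cite[Remark 4.4]{BeauvilleDet}. Since $X$ has an $F$-rational point at
infinity, the invariant class $\theta$ comes from a line bundle over $F$. By
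\cite[Proposition 4.2(a)]{BeauvilleDet}, such a line bundle is the cokernel of
a symmetric $n\times n$ matrix of linear forms over $F$ whose determinant
defines $X$. Scaling by an $n$-th root if necessary, we get \eqref{eq:rep}.
\qed
\end{pf}

\section{The double cover of a symmetric representation}\label{sec:cover}

Let $p$ be admissible of degree $n\ge2$, and let $M=A+xB+yC$ be a symmetric
representation of $p$ over $\bar k$ of any order $m$. Differentiation of
\eqref{eq:rep} gives
\begin{equation}\label{eq:jacobi}
p_x=\tr(B\adj M),\qquad p_y=\tr(C\adj M).
\end{equation}
Therefore $\adj M$ is nonzero, and thus of rank one, at every point of
$X^\circ$. Let $q_{ij}$ be the restrictions of its entries to $X$. They satisfy
$q_{ii}q_{jj}=q_{ij}^2$. It follows that the nonzero functions among the $q_{ii}$
agree up to squares, and that at every point of $X^\circ$ one of them does not
vanish. Hence they define a class
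\[
\eta(M)\in V.
\]
If the matrices have entries in a field $F$ with $k\subset F\subset\bar k$, then
$q_{ii}\in F(X)$, and so $\Gal(\bar k/F)$ fixes $\eta(M)$.

For the pencil \eqref{eq:double} the function $q_{11}$ is constant, so its class
is zero. The next theorem shows that no smaller pencil has this property.

\begin{thm}\label{thm:residue}
If $\eta(M)=0$, then some diagonal entry of $\adj M$ has degree at least $2n-2$.
In particular, $m\ge2n-1$.
\end{thm}

\begin{pf}
After a linear change of variables we may assume that the coefficient of $y^n$
in $p$ is nonzero. Then $x$ has a simple pole at each point at infinity.

Choose $i$ with $q_{ii}\ne0$, write $q_{ii}=u^2$ with $u\in\bar k(X)$, and put
$v_j:=q_{ij}/u$. The vector $v=(v_1,\ldots,v_m)^T$ satisfies $\adj M=vv^T$ on $X$.
Its entries are regular on $X^\circ$, because $v_j^2=q_{jj}$. From
$M\adj M=pI$ and \eqref{eq:jacobi} we get
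\begin{equation}\label{eq:v}
Mv=0,\qquad v^TCv=p_y\qquad\text{on }X^\circ.
\end{equation}

Fix a point $Q=(x_0,y_0)\in X^\circ$ with $p_y(Q)\ne0$. Since $M$ is symmetric,
\eqref{eq:v} implies $v(P)^T(M(P)-M(Q))v(Q)=0$ for every $P=(x,y)\in X^\circ$.
Thus we have two expressions for one rational function on $X$,
\begin{equation}\label{eq:phi}
\varphi(P):=\frac{v(P)^TCv(Q)}{x-x_0}=-\frac{v(P)^TBv(Q)}{y-y_0}.
\end{equation}
At each point of $X^\circ$ other than $Q$, one of the denominators is nonzero, so
$\varphi$ is regular there. At $Q$ the function $x-x_0$ is a local parameter. By
\eqref{eq:omega} and \eqref{eq:v}, the differential $\varphi\omega$ has a simple
pole at $Q$ with residue $v(Q)^TCv(Q)/p_y(Q)=1$.

Suppose that all poles of all $v_j$ have order at most $n-2$. By the first
expression in \eqref{eq:phi}, the poles of $\varphi$ at infinity then have order
at most $n-3$, and $\varphi\omega$ is regular at infinity. Its only pole is $Q$,
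which contradicts the residue theorem.

Hence some $q_{jj}=v_j^2$ has a pole of order at least $2n-2$. A polynomial of
degree $e$ has poles of order at most $e$ on $X$, so the corresponding entry of
$\adj M$ has degree at least $2n-2$. Finally, the entries of $\adj M$ have
degree at most $m-1$. \qed
\end{pf}

\section{Lower bound for the order}\label{sec:lower}

It remains to show that, for $d<\delta_n$ and a sufficiently general $p$, the
group $\Gal(\bar k/k_d)$ fixes no nonzero element of $V$. We first describe the
monodromy that arises when only the constant term of $p$ varies. Then we
transfer it to the Galois group and apply Lemma~\ref{lem:tower}.

We call $f\in\CC[x,y]$ of degree $n\ge4$ a \emph{Morse polynomial} if its leading
form is square-free and it has $\mu:=(n-1)^2$ distinct critical values. By
B\'ezout's theorem it then has exactly $\mu$ critical points, all nondegenerate.
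Morse polynomials form a Zariski open set defined over $\QQ$, which is
nonempty by Example~\ref{ex:morse}.

Let $U$ be the complement in $\CC$ of the critical values of a Morse polynomial
$f$. For $t\in U$ the polynomial $p=f-t$ is admissible, and $\pi_1(U,t)$ acts on
its group $V$. Let $G\subset\GL(V)$ be the image. For small $\varepsilon$, the
rescaled polynomial $\varepsilon^nf(x/\varepsilon,y/\varepsilon)$ is a
morsification of the isolated singularity of the leading form. So
Picard--Lefschetz theory \cite[Sections 1--3]{AGV} gives the following facts.
\begin{enumerate}
\item[(P1)] The vanishing cycles $\Delta_1,\ldots,\Delta_\mu$ of a distinguished
system of paths form a basis of $H_1(X^\circ(\CC),\ZZ)$. Up to sign, they lie in
one monodromy orbit.
\item[(P2)] The loops around the critical values act on $V$ by
$T_i(\eta)=\eta+\eta(\Delta_i)\Delta_i^*$, where $\Delta_i^*\in V_0$ is the
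intersection number with $\Delta_i$ modulo $2$. The $T_i$ generate $G$, and by
(P1) they are conjugate in $G$.
\item[(P3)] The monodromy around $\infty$ has order dividing $n$. Indeed, it is
the monodromy of the leading form, which is induced by multiplying $x$ and $y$
by $e^{2\pi i/n}$.
\end{enumerate}

We use two further published results.
\begin{enumerate}
\item[(R1)] The monodromy group on $V_0$ of the family of all smooth plane
curves of degree $n$ is $\Sp_{2g}(2)$ if $n$ is even. If $n$ is odd, it is the
orthogonal group of the quadratic form attached to ${\cal O}_X((n-3)/2)$, that
is, $O^+_{2g}(2)$ for $n\equiv\pm1\pmod8$ and $O^-_{2g}(2)$ for
$n\equiv\pm3\pmod8$ \cite{BeauvilleMon}.
\item[(R2)] The groups $\Sp_{2g}(2)$ for $g\ge3$ and $\Omega^\pm_{2g}(2)$ for
$g\ge4$ are simple and act irreducibly on $\FF_2^{2g}$, and every nontrivial
normal subgroup of $O^\pm_{2g}(2)$ contains $\Omega^\pm_{2g}(2)$. The smallest
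index of a proper subgroup is $2^{g-1}(2^g-1)$ for $\Sp_{2g}(2)$ and
$\Omega^+_{2g}(2)$, and it is $(2^g+1)(2^{g-1}-1)=2^{g-1}(2^g-1)-1$ for
$\Omega^-_{2g}(2)$; see \cite{Cooperstein} and
\cite[Chapter 2 and Table 5.2.A]{KL}.
\end{enumerate}

\begin{lem}\label{lem:mono}
The group $G$ has the following properties.
\begin{enumerate}
\item[(i)] It acts trivially on $V/V_0$.
\item[(ii)] It fixes no nonzero element of $V$.
\item[(iii)] Its image in $\GL(V_0)$ contains a nonabelian simple group $\Sigma$
that fixes no nonzero element of $V_0$ and has no proper subgroup of index less
than $\delta_n$.
\end{enumerate}
\end{lem}

\begin{pf}
Property (i) follows from (P2). The $\Delta_i$ span $H_1(X(\CC),\FF_2)\ne0$, so
some $\Delta_i^*$ is nonzero, and then all of them are nonzero by (P1). An
element $\eta$ fixed by $G$ therefore satisfies $\eta(\Delta_i)=0$ for all $i$,
and (P1) gives $\eta=0$. This proves (ii). It also follows that each $T_i$ acts
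nontrivially on $V_0$, since $\Delta_i\ne0$ in $H_1(X(\CC),\FF_2)$.

Let ${\cal P}$ be the set of Morse polynomials of degree $n$ for which $0$ is
not a critical value. Deleting the constant term maps ${\cal P}$ onto the set of
Morse polynomials that vanish at the origin. The critical values stay distinct
and vary continuously, so this map is a locally trivial fibration. Its fibre
through $f-t$ is a copy of $U$. Hence the image of $\pi_1(U)$ is normal in
$\pi_1({\cal P})$.

After homogenization, ${\cal P}$ is a nonempty Zariski open subset of the space
of smooth ternary forms of degree $n$. Therefore $\pi_1({\cal P})$ maps onto the
group in (R1), and the image of $G$ in $\GL(V_0)$ is a nontrivial normal
subgroup of that group. We have $g\ge3$, and $g\ge6$ for odd $n$, so (iii)
follows from (R2) and \eqref{eq:delta}. \qed
\end{pf}

We consider the following three cases, always with $n\ge4$.
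\begin{enumerate}
\item[(a)] $p=f-t$ and $k=k_0(t)$, where $f$ is a Morse polynomial over a field
$k_0\subset\CC$ and $t$ is transcendental over $k_0$.
\item[(b)] $k=\QQ$, and the coefficient vector of $p\in\QQ[x,y]$ lies outside a
thin set that depends only on $n$.
\item[(c)] $p=f-t$ and $k=\QQ$, where $f\in\QQ[x,y]$ is a Morse polynomial and
$t$ is an integer outside a finite set that depends only on $f$.
\end{enumerate}
Case (a) includes polynomials with algebraically independent coefficients. As
$k_0$ may be algebraically closed, it even lets a construction use arbitrary
algebraic functions of all coefficients except the constant one. In (b), thin
sets are meant in the sense of Hilbert's irreducibility theorem. The integer
points of a thin set have density zero, and the rational points outside it are
dense in the real topology \cite[Chapters 9 and 13]{Serre}.

\begin{lem}\label{lem:spec}
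The exceptional sets in {\rm(b)} and {\rm(c)} can be chosen so that, in all three
cases, $p$ is admissible and the image $\Gamma$ of $\Gal(\bar k/k)$ in $\GL(V)$
contains a group $G$ with the properties in Lemma~\ref{lem:mono}.
\end{lem}

\begin{pf}
Over ${\cal P}$, the curves $X$ form a smooth proper family and their points at
infinity form a finite \'etale cover. So the groups $V$ form an \'etale local
system on ${\cal P}$, defined over $\QQ$.

In case (a), $t$ is the generic point of $U$. By the comparison of algebraic and
topological monodromy, the image of $\Gal(\bar k/\bar k_0(t))$ is $G$.

In case (b), Hilbert's irreducibility theorem shows that, outside a thin set,
$p$ lies in ${\cal P}$ and $\Gamma$ is the full arithmetic monodromy group of the
local system. This group contains the topological monodromy group of
${\cal P}$, and hence the group $G$ of the Morse polynomial $p$.

For case (c) we use Siegel's theorem, as is customary in such questions
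\cite{Mueller}. It states that if a nonconstant rational function on a smooth
projective geometrically irreducible curve over a number field takes integer
values at infinitely many rational points, then the curve has genus $0$ and the
function has at most two poles \cite[Chapter 7]{Serre}.

Over a suitable number field $k_1$, the local system on $U$ is trivialized by a
geometrically irreducible Galois cover $Y\to U$ with group $G$. For
$t\in U\cap\ZZ$, the image of $\Gal(\bar\QQ/k_1)$ in $\GL(V)$ is a decomposition
group $H\subset G$, and $t$ lifts to a $k_1$-rational point of $Y/H$. Suppose
that $H\ne G$ for infinitely many $t$. As $G$ is finite, one proper subgroup $H$
occurs infinitely often. Then the smooth completion of $Y/H$ has genus $0$ and
at most two points over $\infty$.

Let $D:=[G:H]\ge2$. By (P3), the ramification indices over $\infty$ are at most
$n$, so $D\le2n$. The $T_i$ are conjugate and generate $G$, so each of them acts
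nontrivially on $G/H$. Thus the cover is ramified over all $\mu$ critical
values, and the Riemann--Hurwitz formula gives
\[
2D-2\ge\mu+(D-2).
\]
We obtain $(n-1)^2\le D\le2n$, which is false for $n\ge4$. \qed
\end{pf}

\begin{thm}\label{thm:main}
Let $n\ge4$, and let $p$ and $k$ be as in {\rm(a)}, {\rm(b)}, or {\rm(c)}, with the
exceptional sets from Lemma~\ref{lem:spec}. If $d<\delta_n$, then for every
symmetric representation $M$ of $p$ over $k_d$ some entry of $\adj M$ has degree
at least $2n-2$, and the order of $M$ is at least $2n-1$. Consequently,
\[
s_d(p)=2n-1\quad\text{for }n\le d<\delta_n,\qquad
s_d(p)=n\quad\text{for }d\ge\delta_n.
\]
\end{thm}

\begin{pf}
Let $d<\delta_n$, let $N$ be the image of $\Gal(\bar k/k_d)$ in $\GL(V)$, and let
$W\subset V$ be the subspace fixed by $N$. Since $k_d/k$ is Galois, $N$ is normal
in $\Gamma$. Hence $W$ is invariant under $\Gamma$, and by Lemma~\ref{lem:spec}
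under $G$.

We apply Lemma~\ref{lem:tower} to the fixed field $E$ of the kernel of the
Galois action on $V_0$ and to the group $\Sigma$ from Lemma~\ref{lem:mono}(iii).
It shows that the image of $N$ in $\GL(V_0)$ contains $\Sigma$. Therefore
$W\cap V_0=0$.

Now take $\eta\in W$ and $T\in G$. The difference $T\eta-\eta$ lies in $W$, and by
Lemma~\ref{lem:mono}(i) it also lies in $V_0$, so it is zero. By
Lemma~\ref{lem:mono}(ii) we get $\eta=0$. Thus $W=0$.

A symmetric representation $M$ over $k_d$ has $\eta(M)\in W$, so
Theorem~\ref{thm:residue} applies to it. The values of $s_d(p)$ now follow from
Theorem~\ref{thm:upper}. \qed
\end{pf}

The bound on the degree of the adjugate holds for every order. It forces a
degeneracy at infinity that larger matrices cannot remove.

\begin{cor}\label{cor:def}
Let $p$ be as in Theorem~\ref{thm:main}, let $d<\delta_n$, and let $M$ be a
symmetric representation of $p$ over $k_d$ of any order. For every point
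$(x_0,y_0)$ and a generic direction $(\alpha,\beta)$, the pencil
$M(x_0+\lambda\alpha,y_0+\lambda\beta)$ has a Jordan block of size at least $n-1$
at $\lambda=\infty$. In particular, $M$ is not definite.
\end{cor}

\begin{pf}
On such a line $p$ has degree $n$ in $\lambda$, and some entry of $\adj M$ has
degree at least $2n-2$. So the inverse of the pencil grows at least as fast as
$|\lambda|^{n-2}$. By the Weierstrass canonical form, the inverse is
${\cal O}(|\lambda|^{\nu-1})$, where $\nu$ is the size of the largest Jordan block
at infinity. Hence $\nu\ge n-1$. If $M$ is real and $M(x_0,y_0)$ is positive
definite, then for a real direction the pencil is congruent to a diagonal one,
which would give $\nu\le1$. \qed
\end{pf}

Real zero polynomials of degree $n$ have nonempty interior \cite{Nuij}, and
those that are positive at the base point have definite representations of
order $n$ \cite{HV}. By case (b), a dense set of rational polynomials in this
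interior has no definite representation of any order over $\QQ_d$ for
$d<\delta_n$. In particular, none of their definite representations can be
expressed in radicals.

\section{Examples}\label{sec:ex}

\begin{exm}\rm\label{ex:morse}
We check that $f=x^n-y^n+x+ny$ is a Morse polynomial for $n\ge4$. Its critical
values are the sums of a critical value of $x^n+x$ and a critical value of
$ny-y^n$. The former are $n-1$ distinct numbers of modulus less than $1$. The
latter are the numbers $(n-1)\zeta$ with $\zeta^{n-1}=1$, and any two of them are
at distance at least $2(n-1)\sin\frac{\pi}{n-1}\ge4$. So the $(n-1)^2$ sums are
distinct. Theorem~\ref{thm:main} thus applies to \eqref{eq:family} for every
transcendental $t$ and for all but finitely many integers $t$. The proof gives
no bound on the exceptional integers.
\end{exm}

\begin{exm}\rm
For $n=4$ in \eqref{eq:family}, take $\ell_1=x+y$, $\ell_2=x+iy$, $\ell_3=x-iy$,
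and $\ell_4=x-y$. Then
$p=\ell_1\ell_2\ell_3\ell_4+\frac52\ell_1-\frac32\ell_4-t$. The nonzero constants in
Lemma~\ref{lem:tri} are $a_{31}=-\frac32$, $a_{42}=\frac52$, and $a_{41}=-t$. The
pencil \eqref{eq:double} is
\[
S=\begin{bmatrix}
-t&\frac54&0&\frac12\ell_4&-\ell_1&0&\frac32\\[0.2em]
\frac54&0&0&0&1&-\ell_2&0\\[0.2em]
0&0&0&0&0&1&-\ell_3\\[0.2em]
\frac12\ell_4&0&0&0&0&0&1\\[0.2em]
-\ell_1&1&0&0&0&0&0\\[0.2em]
0&-\ell_2&1&0&0&0&0\\[0.2em]
\frac32&0&-\ell_3&1&0&0&0
\end{bmatrix},
\]
and $\det(-S)=p$. For all but finitely many integers $t$, radicals and equations
of degree at most $27$ do not suffice for a symmetric representation of order
$6$ or less.
\end{exm}

Table~\ref{tbl:delta} lists the threshold for degrees up to $10$, the range in
which the algorithm of \cite{Plestenjak} is reported to work in floating point
arithmetic.

\begin{table}[!htbp]
\centering
\caption{Symmetric representations of a generic polynomial of degree $n$.
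Equations of degree $n$ give order $2n-1$. Every smaller order needs an equation
of degree at least $\delta_n$.}\label{tbl:delta}
\smallskip
\begin{tabular}{r|rrl}\hline
$n$&$2n-1$&$\delta_n$&$\Sigma$\\ \hline
4&7&28&$\Sp_6(2)$\\
5&9&2\,015&$\Omega^-_{12}(2)$\\
6&11&523\,776&$\Sp_{20}(2)$\\
7&13&536\,854\,528&$\Omega^+_{30}(2)$\\
8&15&$\approx2.2\cdot10^{12}$&$\Sp_{42}(2)$\\
9&17&$\approx3.6\cdot10^{16}$&$\Omega^+_{56}(2)$\\
10&19&$\approx2.4\cdot10^{21}$&$\Sp_{72}(2)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

For a generic bivariate polynomial of degree $n\ge4$, doubling Plestenjak's
pencil gives a symmetric representation of the smallest order that can be
constructed exactly from radicals and equations of degree less than
$\delta_n$. At degree $\delta_n$ the attainable order drops at once from $2n-1$
to $n$, so there is no gradual trade-off between the size of the matrices and
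the degree of the equations.

The lower bound uses that the determinant is exactly $p$. If a further
nonconstant factor is allowed, as is common for linear matrix inequalities,
the double cover may ramify at affine points and our argument does not apply.
We leave the smallest attainable order in that setting open.

\begin{thebibliography}{99}

\bibitem{AGV} V.I.~Arnold, S.M.~Gusein-Zade, A.N.~Varchenko,
Singularities of Differentiable Maps, Vol.~II, Birkh\"auser, Boston, 1988.

\bibitem{BV} J.A.~Ball, V.~Vinnikov, Zero-pole interpolation for matrix
meromorphic functions on a compact Riemann surface and a matrix Fay trisecant
identity, Amer. J. Math. 121 (1999) 841--888.

\bibitem{BeauvillePrym} A.~Beauville, Vari\'et\'es de Prym et jacobiennes
interm\'ediaires, Ann. Sci. \'Ecole Norm. Sup. 10 (1977) 309--391.

\bibitem{BeauvilleMon} A.~Beauville, Le groupe de monodromie des familles
universelles d'hypersurfaces et d'intersections compl\`etes, in: Complex
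Analysis and Algebraic Geometry, Lecture Notes in Math. 1194, Springer (1986)
8--18.

\bibitem{BeauvilleDet} A.~Beauville, Determinantal hypersurfaces,
Michigan Math. J. 48 (2000) 39--64.

\bibitem{Uniform} A.~Boralevi, J.~van~Doornmalen, J.~Draisma,
M.E.~Hochstenbach, B.~Plestenjak, Uniform determinantal representations,
SIAM J. Appl. Algebra Geom. 1 (2017) 415--441.

\bibitem{Cooperstein} B.N.~Cooperstein, Minimal degree for a permutation
representation of a classical group, Israel J. Math. 30 (1978) 213--235.

\bibitem{Dixon} A.C.~Dixon, Note on the reduction of a ternary quantic to a
symmetrical determinant, Proc. Camb. Phil. Soc. 11 (1902) 350--351.

\bibitem{GKKP} B.~Grenet, E.L.~Kaltofen, P.~Koiran, N.~Portier, Symmetric
determinantal representation of formulas and weakly skew circuits,
Contemp. Math. 556 (2011) 61--96.

\bibitem{Harris} J.~Harris, Galois groups of enumerative problems,
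Duke Math. J. 46 (1979) 685--724.

\bibitem{HMV} J.W.~Helton, S.A.~McCullough, V.~Vinnikov, Noncommutative
convexity arises from linear matrix inequalities, J. Funct. Anal. 240 (2006)
105--191.

\bibitem{HV} J.W.~Helton, V.~Vinnikov, Linear matrix inequality representation
of sets, Comm. Pure Appl. Math. 60 (2007) 654--674.

\bibitem{II} Y.~Ishitsuka, T.~Ito, The local-global principle for symmetric
determinantal representations of smooth plane curves, arXiv:1412.8336 (2014).

\bibitem{KL} P.~Kleidman, M.~Liebeck, The Subgroup Structure of the Finite
Classical Groups, Cambridge University Press, Cambridge, 1990.

\bibitem{Mueller} P.~M\"uller, Finiteness results for Hilbert's irreducibility
theorem, Ann. Inst. Fourier 52 (2002) 983--1015.

\bibitem{Mumford} D.~Mumford, Theta characteristics of an algebraic curve,
Ann. Sci. \'Ecole Norm. Sup. 4 (1971) 181--192.

\bibitem{Nuij} W.~Nuij, A note on hyperbolic polynomials,
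Math. Scand. 23 (1968) 69--72.

\bibitem{PSV} D.~Plaumann, B.~Sturmfels, C.~Vinzant, Computing linear matrix
representations of Helton--Vinnikov curves, Operator Theory: Advances and
Applications 222 (2012) 259--277.

\bibitem{Plestenjak} B.~Plestenjak, Minimal determinantal representations of
bivariate polynomials, arXiv:1607.03969 (2016).

\bibitem{Quarez} R.~Quarez, Symmetric determinantal representation of
polynomials, Linear Algebra Appl. 436 (2012) 3642--3660.

\bibitem{Serre} J.-P.~Serre, Lectures on the Mordell--Weil Theorem, 3rd ed.,
Vieweg, Braunschweig, 1997.

\end{thebibliography}
\end{document}
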